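# An Exact Increment Proof of the Pontryagin Maximum Principle for Distributed-Order Fractional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Ndaïrou and Torres for distributed-order Caputo systems with a free endpoint and essentially bounded controls in a closed set. The data are continuous, and continuously differentiable in the state with locally bounded derivatives. Averaging the adjoint equation between the optimal and the perturbed trajectory turns the change of cost into an exact integral over the needle. One contraction lemma, used twice, then yields the principle. The adjoint system holds almost everywhere, and trajectories are taken in the natural domain of the derivative. We show that the principle can fail if only absolutely continuous trajectories are admitted.

**Keywords:** distributed-order fractional calculus; optimal control; Pontryagin maximum principle; needle-like variations; averaged adjoint

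## 1. Introduction

Derivatives of distributed order, introduced by Caputo [1], average fractional derivatives against a weight on the orders. They describe memory effects with no single scaling law, such as ultraslow diffusion [2].

Almeida and Morgado [3] developed the calculus of variations for these operators. Ndaïrou and Torres then gave a weak maximum principle [4] and a strong one for controls in a closed set [5]. The proof in Reference [5] uses two estimates for needle-like variations, a derivative of the state with respect to the needle width, a fractional Grönwall inequality, integration by parts, and the adjoint system of Reference [4]. It also replaces the distributed order by a single order $\bar\alpha$ through the mean value theorem. That step has a gap: $\bar\alpha$ depends on time and on the function, but is subsequently treated as a constant.

Several proofs are available for related problems. Bergounioux and Bourdin [6] treat a fixed Caputo order through a singular variational equation. Lin and Yong [7] treat singular Volterra equations with spike variations and a theorem of Liapunov type, and Moon [8] adds state constraints. The increment method of Rozonoer [9], applied to a fixed Caputo order in Reference [10], leads to a remainder that must be estimated. These approaches need a rate at which the perturbed state approaches the optimal one.

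The proof below needs only convergence, with no rate, variational equation, or remainder. Its main device is an adjoint equation with averaged coefficients. This device is not new: it is the intermediate adjoint state used by Bonnans and Casas [11] for elliptic control problems, called the averaged adjoint in shape optimization [12]. The inversion of the derivative by a convolution follows Kochubei [2,13]. Our contribution is to combine the two into a short and complete proof of the theorem of Reference [5]. We use no result of References [3–12], and we drop the assumption of Reference [5] that the data are globally bounded.

Three points in the statement of Reference [5] have to be made precise.

- **Admissible states.** That paper asks for absolutely continuous states and takes for granted that needle trajectories are admissible. They need not be absolutely continuous, and the theorem is false in general if they are excluded (Remark 2). We use the natural domain of the derivative. The proof also works for every smaller class that contains the needle trajectories.
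- **Exceptional times.** Controls are defined up to null sets, so the pointwise conditions hold almost everywhere. The proof in Reference [5] also ends at Lebesgue points. We obtain maximality at every time for a suitable representative of the control.
- **Regularity of the adjoint.** The index in the assertion $\lambda\in L^\alpha$ is not specified there. We prove it for all $\alpha>1-\max\operatorname{supp}\psi$, where $\psi$ is the weight. This range is sharp (Remark 2).

Section 2 collects the required facts on the operators. Section 3 contains the continuity results (Lemmas 4 and 5), the maximum principle (Theorem 1), and a comparison with the definitions of Reference [5]. An example follows in Section 4, and Section 5 concludes.

## 2. Preliminaries

We write $I^\alpha_{a^+},I^\alpha_{b^-}$ and $D^\alpha_{a^+},D^\alpha_{b^-}$ for the Riemann–Liouville integrals and derivatives on $[a,b]$ (see Reference [14]). A hat denotes the Laplace transform. As in Reference [5], $L^\alpha$ is the set of $y\in L^1$ for which $I^\alpha_{a^+}y$ and $I^\alpha_{b^-}y$ are absolutely continuous.

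Fix a continuous weight $\psi\ge0$ on $[0,1]$, not identically zero, and put

$$
\beta=\max\operatorname{supp}\psi,\qquad
k(t)=\int_0^1\frac{\psi(\alpha)\,t^{-\alpha}}{\Gamma(1-\alpha)}\,d\alpha,\qquad
\Phi(s)=\int_0^1\psi(\alpha)s^\alpha\,d\alpha .
$$

Tonelli's theorem gives $\hat k(s)=\Phi(s)/s$, so $k$ is locally integrable. The distributed-order integrals $\mathbb I^{1-\psi(\cdot)}=\int_0^1\psi(\alpha)I^{1-\alpha}\,d\alpha$ are

$$
\mathbb I^{1-\psi(\cdot)}_{a^+}y(t)=\int_a^t k(t-s)y(s)\,ds,\qquad
\mathbb I^{1-\psi(\cdot)}_{b^-}y(t)=\int_t^b k(s-t)y(s)\,ds .
$$

**Definition 1** (cf. References [2,13])**.** The left Caputo and right Riemann–Liouville distributed-order derivatives of continuous functions $x$ and $\lambda$ are

$$
{}^C\mathbb D^{\psi(\cdot)}_{a^+}x=\frac{d}{dt}\,\mathbb I^{1-\psi(\cdot)}_{a^+}\big(x-x(a)\big),\qquad
\mathbb D^{\psi(\cdot)}_{b^-}\lambda=-\frac{d}{dt}\,\mathbb I^{1-\psi(\cdot)}_{b^-}\lambda,
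$$

whenever the function being differentiated is absolutely continuous. The domain of the first operator is denoted by $AC^\psi$.

By Fubini's theorem, every absolutely continuous $x$ belongs to $AC^\psi$ and has derivative $\int_0^1\psi(\alpha)I^{1-\alpha}_{a^+}x'\,d\alpha$. This is the definition used in Reference [5]. Proposition 1 extends the agreement to all the states and adjoints that occur below.

We quote two classical facts. The first is the representation of the reciprocal of a complete Bernstein function.

**Lemma 1** (See Reference [15], or Propositions 1 and 2 and formula (2.7) of Reference [13])**.** *Let $G$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$, with $\operatorname{Im}G(s)\ge0$ for $\operatorname{Im}s>0$. Suppose that $G(0+)$ is finite and $G(+\infty)=+\infty$. Then $1/G$ is the Laplace transform of a positive, non-increasing, locally integrable function.*

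The second fact serves only to identify function spaces and definitions.

**Lemma 2** (See Theorem 3.1 and Section 13 of Reference [14])**.** *Let $0\le\alpha<1$, and let $y$ be Hölder continuous on $[a,b]$ with exponent greater than $\alpha$. Then $y\in L^{1-\alpha}$ and, for $a<t<b$,*

$$
D^\alpha_{a^+}y(t)=\frac1{\Gamma(1-\alpha)}\left[\frac{y(t)}{(t-a)^\alpha}+\alpha\int_a^t\frac{y(t)-y(s)}{(t-s)^{1+\alpha}}\,ds\right].
$$

Lemma 1 applies to $G=\Phi$, because $\operatorname{Im}s^\alpha\ge0$ in the upper half-plane, $\Phi(0+)=0$, and $\Phi(+\infty)=+\infty$. Let $\ell$ be the resulting kernel. Then $\hat\ell=1/\Phi$, and hence $k*\ell=1$ almost everywhere. For $g\in L^\infty$, define

$$
Vg(t)=\int_a^t\ell(t-s)g(s)\,ds,\qquad V^*g(t)=\int_t^b\ell(s-t)g(s)\,ds .
$$

Fubini's theorem gives

$$
\int_a^b V^*q\cdot g\,dt=\int_a^b q\cdot Vg\,dt\qquad(q,g\in L^\infty). \tag{1}
$$

**Lemma 3** (Inversion)**.** *Let $g\in L^\infty([a,b],\mathbb R^n)$.*

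*(i) The functions $Vg$ and $V^*g$ are Hölder continuous with every exponent less than $\beta$. They belong to $L^\alpha$ for $1-\beta<\alpha\le1$.*

*(ii) The unique $x\in AC^\psi$ with ${}^C\mathbb D^{\psi(\cdot)}_{a^+}x=g$ a.e. and $x(a)=x_a$ is $x=x_a+Vg$.*

*(iii) The function $\lambda=V^*g$ satisfies $\mathbb D^{\psi(\cdot)}_{b^-}\lambda=g$ a.e. and $\mathbb I^{1-\psi(\cdot)}_{b^-}\lambda(b)=0$.*

**Proof.** Since $\ell$ is positive and non-increasing,

$$
|Vg(t+h)-Vg(t)|\le2\|g\|_\infty\int_0^h\ell\le\frac{2e\,\|g\|_\infty}{\Phi(1/h)} .
$$

For $0<\gamma<\beta$ and $h\le1$, we have $\Phi(1/h)\ge h^{-\gamma}\int_\gamma^1\psi$, and the last integral is positive. Together with Lemma 2, this proves (i) for $V$.

From $k*\ell=1$ we get $\mathbb I^{1-\psi(\cdot)}_{a^+}Vg(t)=\int_a^tg$, so $x_a+Vg$ solves the problem in (ii). Conversely, any solution satisfies $\mathbb I^{1-\psi(\cdot)}_{a^+}(x-x_a)(t)=\int_a^tg$. Applying $V$ gives $\int_a^t(x-x_a)=\int_a^tVg$, and so $x=x_a+Vg$.

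The reflection $t\mapsto a+b-t$ gives (i) for $V^*$, as well as $\mathbb I^{1-\psi(\cdot)}_{b^-}V^*g(t)=\int_t^bg$. This identity implies (iii). ∎

## 3. Main Results

Given a closed set $\Omega\subset\mathbb R^m$ and $x_a\in\mathbb R^n$, consider the problem

$$
\begin{gathered}
J[x,u]=\int_a^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^C\mathbb D^{\psi(\cdot)}_{a^+}x(t)=f(t,x(t),u(t)),\qquad u(t)\in\Omega\qquad\text{a.e. in }[a,b],\\
x\in AC^\psi,\qquad u\in L^\infty,\qquad x(a)=x_a .
\end{gathered}\tag{2}
$$

The functions $L$ and $f$ are defined on $[a,b]\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R$ and $\mathbb R^n$, respectively. We assume that:

- they are continuous;
- for each $(t,u)$, they are continuously differentiable in $x$;
- the derivatives $\partial_xL$ and $\partial_xf$ are bounded on bounded sets.

The hypotheses of Reference [5] imply these. The derivatives are Borel functions, being limits of continuous difference quotients. The Hamiltonian is

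$$
H(t,x,u,\lambda)=L(t,x,u)+\lambda\cdot f(t,x,u).
$$

### 3.1. Sensitivity Analysis

A single lemma handles both the state and the adjoint. Its proof uses Bielecki's weighted norm [16].

**Lemma 4** (Existence and continuity of solutions)**.** *Let $W$ be $V$ or $V^*$. For $0\le\theta<\theta_0$, let $F_\theta:[a,b]\times\mathbb R^n\to\mathbb R^n$ be measurable in the first variable and $K$-Lipschitz in the second, with $|F_\theta(t,0)|\le K$. Here $K$ is independent of $t$ and $\theta$. Then*

$$
z=W\big[F_\theta(\cdot,z(\cdot))\big]
$$

*has a unique continuous solution $z_\theta$. If $F_\theta(t,z_0(t))\to F_0(t,z_0(t))$ a.e. as $\theta\to0$, then $z_\theta\to z_0$ uniformly.*

**Proof.** By reflection, we may take $W=V$. Choose $\sigma>0$ with $\Phi(\sigma)\ge2K$, and put $\|z\|_\sigma=\sup_te^{-\sigma t}|z(t)|$. Then

$$
\|Vg\|_\sigma\le\hat\ell(\sigma)\|g\|_\sigma=\|g\|_\sigma/\Phi(\sigma).
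$$

The right-hand side of the equation is therefore a contraction of ratio $1/2$ on $C([a,b],\mathbb R^n)$. This gives existence and uniqueness, and also

$$
\|z_\theta-z_0\|_\sigma\le2\|Vr_\theta\|_\sigma,\qquad r_\theta=F_\theta(\cdot,z_0)-F_0(\cdot,z_0).
$$

The functions $r_\theta$ are uniformly bounded and tend to zero a.e., hence in $L^1$. For every $\delta>0$,

$$
\|Vr_\theta\|_\infty\le\|r_\theta\|_\infty\int_0^\delta\ell+\ell(\delta)\,\|r_\theta\|_{L^1}.
$$

Let $\theta\to0$ and then $\delta\to0$. ∎

Let $(x^*,u^*)$ be admissible for (2), with $u^*$ represented by a bounded $\Omega$-valued function. By Lemma 4, the linear equation

$$
\lambda=V^*\big[\partial_xH(\cdot,x^*,u^*,\lambda)\big] \tag{3}
$$

has a unique continuous solution. For $\tau\in(a,b)$, $v\in\Omega$, and $0\le\theta<\tau-a$, let $u^\theta$ equal $v$ on $[\tau-\theta,\tau)$ and $u^*$ elsewhere.

**Lemma 5** (Perturbed state and averaged adjoint)**.** *For all small $\theta$, there exist an admissible pair $(x^\theta,u^\theta)$ and a continuous function $\lambda^\theta$ such that*

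$$
\lambda^\theta=V^*q^\theta,\qquad
q^\theta(t)=\int_0^1\partial_xH\big(t,(1-r)x^*(t)+rx^\theta(t),u^*(t),\lambda^\theta(t)\big)\,dr. \tag{4}
$$

*Moreover, $x^\theta\to x^*$ and $\lambda^\theta\to\lambda$ uniformly as $\theta\to0$.*

**Proof.** Take $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $x^*([a,b])$. Apply Lemma 4 with $W=V$ and

$$
F_\theta(t,z)=\chi(x_a+z)\,f(t,x_a+z,u^\theta(t)).
$$

By Lemma 3(ii), $z_0=x^*-x_a$. For each $t$, we have $u^\theta(t)=u^*(t)$ once $\theta$ is small. Hence $x^\theta:=x_a+z_\theta\to x^*$ uniformly. In particular, $\chi(x^\theta)\equiv1$ for small $\theta$, and then $(x^\theta,u^\theta)$ is admissible by Lemma 3(ii).

Now apply Lemma 4 with $W=V^*$ to (4). This equation is affine in $\lambda^\theta$, with uniformly bounded coefficients. By dominated convergence in $r$, these coefficients tend pointwise to those of (3). ∎

### 3.2. Pontryagin's Maximum Principle of Distributed-Order

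**Theorem 1** (Pontryagin Maximum Principle for (2))**.** *Under the assumptions above, let $(x^*,u^*)$ be optimal for (2). Then there is a continuous function $\lambda$, belonging to $L^\alpha$ for every $\alpha\in(1-\beta,1]$, that satisfies:*

- *the maximality condition*

$$
H(t,x^*(t),u^*(t),\lambda(t))=\max_{v\in\Omega}H(t,x^*(t),v,\lambda(t))\quad\text{a.e.}; \tag{5}
$$

- *the adjoint system*

$$
\mathbb D^{\psi(\cdot)}_{b^-}\lambda(t)=\partial_xH(t,x^*(t),u^*(t),\lambda(t))\quad\text{a.e.}; \tag{6}
$$

- *the transversality condition*

$$
\mathbb I^{1-\psi(\cdot)}_{b^-}\lambda(b)=0. \tag{7}
$$

*After a change of $u^*$ on a null set, (5) holds at every $t\in[a,b]$.*

**Proof.** Let $\lambda$ solve (3). Lemma 3 gives its regularity, (6), and (7).

Let $\tau\in(a,b)$ be a Lebesgue point of $t\mapsto H(t,x^*(t),u^*(t),\lambda(t))$, and let $v\in\Omega$. Take $x^\theta$ and $\lambda^\theta$ from Lemma 5, and put

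$$
\Delta=f(\cdot,x^\theta,u^\theta)-f(\cdot,x^*,u^*),
$$

so that $x^\theta-x^*=V\Delta$. By the definition of $H$,

$$
J[x^\theta,u^\theta]-J[x^*,u^*]=\int_a^b\big[H(t,x^\theta,u^\theta,\lambda^\theta)-H(t,x^*,u^*,\lambda^\theta)\big]dt-\int_a^b\lambda^\theta\cdot\Delta\,dt .
$$

By (1), (4), and the fundamental theorem of calculus in $r$,

$$
\int_a^b\lambda^\theta\cdot\Delta\,dt=\int_a^bq^\theta\cdot(x^\theta-x^*)\,dt=\int_a^b\big[H(t,x^\theta,u^*,\lambda^\theta)-H(t,x^*,u^*,\lambda^\theta)\big]dt .
$$

Since $u^\theta=u^*$ outside the needle, subtraction gives the exact formula

$$
J[x^\theta,u^\theta]-J[x^*,u^*]=\int_{\tau-\theta}^{\tau}\big[H(t,x^\theta,v,\lambda^\theta)-H(t,x^\theta,u^*,\lambda^\theta)\big]dt. \tag{8}
$$

The left-hand side is non-positive by optimality. The function $H$ is uniformly continuous on bounded sets. Thus, by Lemma 5, replacing $(x^\theta,\lambda^\theta)$ with $(x^*,\lambda)$ changes the integrand by an amount that tends to zero uniformly in $t$. Dividing by $\theta$ and letting $\theta\to0$, we obtain

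$$
H(\tau,x^*(\tau),v,\lambda(\tau))\le H(\tau,x^*(\tau),u^*(\tau),\lambda(\tau)).
$$

The set of Lebesgue points does not depend on $v$, so (5) follows.

For any remaining $t$, choose Lebesgue points $\tau_j\to t$ along which the bounded sequence $u^*(\tau_j)$ converges. Its limit lies in the closed set $\Omega$. By continuity, the limit maximizes $H(t,x^*(t),\cdot,\lambda(t))$ over $\Omega$. Take it as the new value of $u^*(t)$. ∎

**Remark 1.** Optimality was used only against the pairs $(x^\theta,u^\theta)$ with small $\theta$, which are the competitors used in Reference [5]. The theorem therefore holds for every subclass of $AC^\psi$ that contains these trajectories. It also holds for maximizers that are only local with respect to the uniform norm of the state.

### 3.3. Comparison of Definitions and Function Spaces

The proof of Theorem 1 does not depend on this subsection. Reference [5] differentiates in time before integrating over the order, whereas Definition 1 does the reverse. The next result shows that the state equation and (6) also hold in the former sense, with the integral over the order taken as an improper integral at $\beta$. Recall that the Caputo derivative of order $\alpha$ of $x_a+Vg$ is $D^\alpha_{a^+}Vg$.

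**Proposition 1.** *If $g\in L^\infty$, then, for almost every $t$,*

$$
\lim_{\gamma\uparrow\beta}\int_0^\gamma\psi(\alpha)D^\alpha_{a^+}Vg(t)\,d\alpha
=g(t)=
\lim_{\gamma\uparrow\beta}\int_0^\gamma\psi(\alpha)D^\alpha_{b^-}V^*g(t)\,d\alpha .
$$

**Proof.** By reflection, it suffices to treat $V$. Put $\Phi_\gamma(s)=\int_0^\gamma\psi(\alpha)s^\alpha d\alpha$, with $\gamma<\beta$ so close to $\beta$ that $\Phi_\gamma(1)>0$.

If $\arg s=\phi\in(0,\pi)$, then $\Phi_\gamma(s)$ and $\Phi(s)-\Phi_\gamma(s)$ are non-zero, with arguments in $[0,\gamma\phi]$ and $[\gamma\phi,\phi]$, respectively. Hence

$$
G=\frac{\Phi}{\Phi_\gamma}=1+\frac{\Phi-\Phi_\gamma}{\Phi_\gamma}
$$

has non-negative imaginary part there. Dividing both terms of the last fraction by $s^\gamma$ shows that $G(0+)=1$ and $G(+\infty)=+\infty$. By Lemma 1, $\Phi_\gamma/\Phi=\hat\rho_\gamma$ for a non-increasing probability density $\rho_\gamma$. Since $\hat\rho_\gamma(1)\to1$, its mass concentrates at $0$ as $\gamma\uparrow\beta$.

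The kernel of the operator $\int_0^\gamma\psi(\alpha)I^{1-\alpha}_{a^+}V\,d\alpha$ has Laplace transform $\hat\rho_\gamma(s)/s$, so it equals $1*\rho_\gamma$. By Lemmas 2 and 3(i), $D^\alpha_{a^+}Vg(t)$ is jointly continuous on $[0,\gamma]\times(a,b)$. We may therefore differentiate under the integral sign. With $g$ extended by zero, this gives, for all $t\in(a,b)$,

$$
\int_0^\gamma\psi(\alpha)D^\alpha_{a^+}Vg(t)\,d\alpha
=\int_0^\infty\rho_\gamma(r)g(t-r)\,dr
=\int_0^\infty\Big(\frac1h\int_{t-h}^tg\Big)\,\nu_\gamma(dh).
$$

Here $\nu_\gamma(dh)=-h\,d\rho_\gamma(h)$ is a probability measure, and $\nu_\gamma([2\delta,\infty))\le2\int_\delta^\infty\rho_\gamma\to0$ for each $\delta>0$. The right-hand side thus tends to $g(t)$ at every Lebesgue point of $g$. ∎

**Remark 2.** For every weight $\psi$, Theorem 1 can fail if only absolutely continuous states are admitted, and the range $\alpha>1-\beta$ cannot be enlarged. Both facts come from one construction.

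Let $\kappa\in L^1(0,b-a)$, extended by zero, and put $\mu(\delta)=\|\kappa(\cdot+\delta)-\kappa\|_{L^1(\mathbb R)}$. Starting from $\delta_0=1$, choose $\delta_j>0$ so that $\delta_{j-1}/\delta_j$ is an even integer and $\mu(\delta_j)+\delta_j/\delta_{j-1}\le8^{-j}$. The continuous function

$$
w(t)=\frac32+\sum_{j\ge1}4^{-j}\cos(\pi t/\delta_j)
$$

takes values in $[1,2]$ and satisfies

$$
|w(t+\delta_j)-w(t)|=2\cdot4^{-j}|\cos(\pi t/\delta_j)|+O(8^{-j}).
$$

Suppose that $z=\kappa*\varphi$, with $\varphi\in L^1(a,b)$, satisfies $|z|=w\mathbf 1_E$ a.e. on $[a,b]$ for a measurable set $E\subset[a,b]$. Then

$$
8^{-j}\|\varphi\|_{L^1}\ge\int_a^{b-\delta_j}|z(t+\delta_j)-z(t)|\,dt
\ge\int_{E\cap[a,b-\delta_j]}|w(t+\delta_j)-w(t)|\,dt\ge4^{-j}\big(|E|+o(1)\big).
$$

The last step uses $|\cos|\ge\cos^2$ and the Riemann–Lebesgue lemma. Hence $|E|=0$.

*(a) The state space.* Take $\kappa=k$, $\Omega=\{-1,0,1\}$, $f=w(t)u$, and $L=u^2$. An absolutely continuous state satisfies $k*x'=wu$, which forces $u=0$ a.e. If only such states are admitted, $u^*=0$ is optimal. However, $u=0$ never maximizes $u^2+\lambda wu$ over $\Omega$, whatever the value of $\lambda$.

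*(b) The adjoint space.* Let $0\le\alpha\le1-\beta$, and take the integrable kernel

$$
\kappa(t)=\int_0^\beta\frac{\psi(\eta)\,t^{-\alpha-\eta}}{\Gamma(1-\alpha-\eta)}\,d\eta .
$$

For $f=0$, $x_a=0$, and $L=w(a+b-t)\sin x$, the adjoint is the reflection of $Vw$. If it belonged to $L^\alpha$, then $Vw=I^{1-\alpha}_{a^+}\varphi$ with $\varphi=(I^\alpha_{a^+}Vw)'\in L^1$. Applying $\mathbb I^{1-\psi(\cdot)}_{a^+}$ and differentiating would give $w=\kappa*\varphi$, which is impossible.

## 4. An Illustrative Example

We revisit the example of Reference [5], in which $\psi(\alpha)=\alpha/3$:

$$
\int_1^5(1-3u)x\,dt\longrightarrow\max,\qquad
{}^C\mathbb D^{\psi(\cdot)}_{1^+}x=ux,\qquad u(t)\in[0,2],\qquad x(1)=x_a>0 .
$$

The data are unbounded in $x$, which Theorem 1 allows. Let $(x^*,u^*)$ be optimal. The contraction iteration for $x=x_a+V(u^*x)$ preserves the inequality $x\ge x_a$, so $x^*>0$.

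Here $H=x+(\lambda-3)ux$. By (5), almost everywhere, $u^*=2$ where $\lambda>3$ and $u^*=0$ where $\lambda<3$. Equation (3) becomes

$$
\lambda=V^*\big[1+2\max(\lambda-3,0)\big].
$$

Put $\Lambda(r)=\int_0^r\ell$, a continuous and strictly increasing function. Then $\lambda(t)\ge\Lambda(5-t)$, with equality whenever $\lambda\le3$ on $[t,5]$. Since $\Gamma>5/6$ on $[1,2]$,

$$
1=\int_0^1k*\ell\le\Lambda(1)\int_0^1\frac{\alpha\,d\alpha}{3\,\Gamma(2-\alpha)}<\frac{\Lambda(1)}5 .
$$

There is thus a unique $c\in(4,5)$ with $\Lambda(5-c)=3$, and $\lambda>3$ on $[1,c)$.

Let $t_0$ be the last time at which $\lambda=3$. Because $\lambda(5)=0$, we have $\lambda<3$ on $(t_0,5]$. Hence $\Lambda(5-t_0)=3$, that is, $t_0=c$. Every optimal control therefore satisfies, almost everywhere,

$$
u^*(t)=\begin{cases}2,&1\le t<c,\\ 0,&c<t\le5.\end{cases}
$$

## 5. Conclusions

For the free-endpoint problem (2), the maximum principle of Ndaïrou and Torres follows from the inversion of the derivative, one contraction lemma, and the exact identity (8). Since (8) is an integral over the needle alone, uniform convergence of the state and the adjoint is enough, and the perturbed trajectory is never differentiated with respect to the needle width. Terminal and state constraints, which are also absent from Reference [5], would require an additional argument.
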